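\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bhat}{\widehat b_n}
\newcommand{\btil}{\widetilde B_n}
\newcommand{\Lhat}{\widehat L_n}
\newcommand{\thetahat}{\widehat\theta_n}

\title{A Short Proof That Response Times Recover\\ the Average Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled binary choices do not, in general, reveal the average preference of a heterogeneous population. Echenique, Fallah, Huang and Jordan (2026) showed that choices and response times together do reveal it, in a drift-diffusion model with a common unknown boundary and one observation per labeler. Their estimator weights each choice by a ratio of two infinite series, $w_\beta(t)$, and the longest part of their proof controls this ratio. We give a simpler proof based on the inequality $0\le w_\beta(t)\le\beta/t$, which follows from two elementary integrals and the gambler's-ruin formula for Brownian motion. It replaces a three-region envelope, a Mittag--Leffler expansion and a Poisson summation. The proof applies to the same estimators and tuning sequences, needs weaker moment assumptions, and gives almost-sure convergence.
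\end{abstract}

\section{Introduction}

Reward models for language-model alignment are fitted to pairwise comparisons pooled from many anonymous labelers. When the labelers disagree, a natural target is their average utility. A choice shows which alternative a labeler favors, but it says too little about the strength of the preference for this average to be identified.

\citet{efhj}, henceforth EFHJ, recover the average from response times. In their model each labeler follows a drift-diffusion model (DDM) with a personal drift and a shared, unknown boundary $b$. They construct a weight $w_b$ that turns a choice $Z$ and a response time $T$ into an unbiased estimate $Zw_b(T)$ of the drift. They then estimate $b$, substitute the estimate into the weight, and run least squares. Their main result (Theorem~5) says that this procedure is consistent for the average preference vector.

The difficult step is the substitution, which calls for an integrable bound on $w_\beta(T)$ that is uniform over $\beta$ near $b$. For large $t$, both series defining $w_\beta(t)$ cancel almost completely, so termwise estimates fail. EFHJ re-expand the denominator by a Mittag--Leffler series and the numerator by Poisson summation. They then treat small, intermediate and large times separately (their Lemmas~2--4).

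We compare the two series directly and never estimate either one. After normalization, the denominator $f$ and the numerator $q$ satisfy a renewal equation
\[
f=tq+f*\nu
\]
with $f,q\ge0$ and $\nu$ a positive measure. The required bound can be read off from it. This note contributes the following.
\begin{itemize}
\item \textbf{One inequality for the weight.} We prove that $0\le w_\beta(t)\le\beta/t$ for all $\beta,t>0$ (Lemma~\ref{lem:weight}). This does the work of Lemmas~2--4 of EFHJ.
\item \textbf{A short proof at full strength.} We deduce their main theorem (Theorem~\ref{thm:main}), and their Theorems~1--4 along the way. Only textbook facts are used without proof.
\item \textbf{A stronger conclusion.} The convergence holds almost surely. Boundedness is replaced by a second moment for the features and one exponential moment for the drift.
\end{itemize}

\subsection{Related Work}

\paragraph{Preference learning from response times.}
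The DDM goes back to \citet{ratcliff}. \citet{efj} and \citet{sawarni} use it to estimate preference parameters. The closest work is EFHJ, which contains the only earlier proof of the theorem that we know. The model and the estimators are theirs, and we keep three of their ideas. These are the Laplace-transform check of unbiasedness, the limit in \eqref{eq:A-limit} below, and the dominated-convergence treatment of the plug-in error, a device that goes back at least to \citet{wald}. The limit comes from their Proposition~3, which already avoids the central limit theorem used for their Theorem~2. Our new ingredient is Lemma~\ref{lem:weight} and its proof.

\paragraph{Brownian exit laws and sequential estimation.}
The laws with Laplace transforms $1/\cosh\sqrt{2\lambda}$ and $\sqrt{2\lambda}/\sinh\sqrt{2\lambda}$ are surveyed by \citet{bpy}. That survey includes the termwise use of L\'evy's formula, as well as size-biasing identities similar in spirit to our renewal equation. The second law is that of a hitting time of the three-dimensional Bessel process, so the nonnegativity of $w_\beta$ is classical, although we reprove it. We do not know an earlier statement of the upper bound. Unbiased estimation after sequential stopping is also an old subject; see \citet{blackwell} and, for Brownian drift, \citet{ferebee}.

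\section{Preliminaries}
\label{sec:prelim}

\paragraph{Drift-diffusion model.}
Fix $b>0$ and let $B$ be a standard Brownian motion. For a drift $v\in\R$, the response time and the choice are
\[
T=\inf\{t>0:|B_t+vt|=b\},\qquad Z=(B_T+vT)/b\in\{-1,+1\}.
\]
We write $\E_v$ for expectation at the fixed drift $v$.

\paragraph{Heterogeneous preferences.}
In the scalar model, $(V_i,Z_i,T_i)$ are i.i.d.\ copies of $(V,Z,T)$, where $(Z,T)$ follows the DDM with drift $V$ conditionally on $V$. Only $(Z_i,T_i)$ is observed, and the target is $\mu=\E[V]$.

In the linear model, $(\psi_i,\theta_i,Z_i,T_i)$ are i.i.d.\ copies of $(\psi,\theta,Z,T)$. Here $\theta\in\R^d$ is a latent preference vector, and $\psi=\phi(x)-\phi(y)\in\R^d$ is the observed feature difference of the two alternatives. Conditionally on $(\psi,\theta)$, the pair $(Z,T)$ follows the DDM with drift $V=\psi^\top\theta$. The target is the mean $\theta^\star=\E[\theta]$, which is assumed to exist. As in EFHJ, the features are exogenous: $\E[\theta\mid\psi]=\theta^\star$.

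\paragraph{Three classical facts.}
For a function or measure $m$ on $(0,\infty)$, write
\[
\cL[m](s)=\int_0^\infty e^{-s^2t/2}\,m(dt),\qquad s>0,
\]
where $m(dt)=m(t)\,dt$ for a function. This is the Laplace transform at $s^2/2$. It turns convolutions into products, and it determines $m$ (almost everywhere, for a function) if it converges absolutely for all $s>0$. We use the following facts; see \citet[Sections~2.8 and~3.5]{ks}.

First, \emph{L\'evy's formula} states that, for $c>0$,
\begin{equation}\label{eq:levy}
\ell_c(t):=\frac{c}{\sqrt{2\pi t^3}}\,e^{-c^2/(2t)}
\qquad\text{satisfies}\qquad \cL[\ell_c](s)=e^{-cs}.
\end{equation}

Second, for $0<x<1$ let $\tau$ be the exit time of $x+B$ from $(0,1)$, and let $\rho_x$ be the positive measure $\rho_x(dt)=\Prob(\tau\in dt,\ x+B_\tau=1)$. The \emph{gambler's-ruin formulas} are
\begin{equation}\label{eq:ruin}
\E_0\bigl[e^{-s^2T/2}\bigr]=\frac1{\cosh(bs)},\qquad
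\cL[\rho_x](s)=\frac{\sinh(xs)}{\sinh s}.
\end{equation}
They follow by optional stopping of $e^{-s^2t/2}\cosh(sB_t)$ and $e^{-s^2t/2}\sinh(s(x+B_t))$.

Third, by \emph{Girsanov's theorem}, the law of $(Z,T)$ at drift $v$ has density $e^{bvZ-v^2T/2}$ with respect to its law at drift $0$. At drift $0$, symmetry makes $Z$ a fair sign independent of $T$. Hence
\begin{equation}\label{eq:tilt}
\E_v[g(T)]=\cosh(bv)\,\E_0\bigl[g(T)e^{-v^2T/2}\bigr],\qquad
\E_v[Zg(T)]=\sinh(bv)\,\E_0\bigl[g(T)e^{-v^2T/2}\bigr].
\end{equation}
The first identity holds for all measurable $g\ge0$, and the second whenever $\E_v|g(T)|<\infty$.

\paragraph{Roadmap.}
Section~\ref{sec:scalar} treats the weight and the boundary, and Section~\ref{sec:linear} combines them into the main theorem. Appendix~\ref{app} contains complete proofs.

\section{Bounding the Weight and Estimating the Boundary}
\label{sec:scalar}

\subsection{A global bound on the weight}

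For $\beta,t>0$, put $c_k=(2k+1)\beta$. The weight of EFHJ is
\begin{equation}\label{eq:w}
w_\beta(t)=\frac{N_\beta(t)}{D_\beta(t)}
:=\frac{\sum_{k\ge0}\bigl(c_k^2/t-1\bigr)e^{-c_k^2/(2t)}}{\sum_{k\ge0}(-1)^kc_k\,e^{-c_k^2/(2t)}}.
\end{equation}

\begin{lemma}[Weight bound]\label{lem:weight}
The denominator $D_\beta(t)$ is positive, $w_\beta(t)$ is smooth in $(\beta,t)$, and
\[
0\le w_\beta(t)\le\frac{\beta}{t}\qquad\text{for all }\beta,t>0.
\]
\end{lemma}

\noindent\textit{Proof sketch:}
Rescale to $\beta=1$. Up to a common positive factor, the denominator and the numerator are functions $f$ and $q$ with transforms $1/\cosh s$ and $s/\sinh s$. Comparing transforms gives
\[
tq=2\int_0^1\rho_x*\rho_{1-x}\,dx,\qquad
f-tq=2\int_0^1f*\rho_x*\rho_x\,dx .
\]
Both right-hand sides are nonnegative. See Appendix~\ref{app:weight}. \qed

\begin{remark}
When $b$ is known, the maximum likelihood estimate of $v$ from one observation is $bZ/T$. Lemma~\ref{lem:weight} says that $Zw_b(T)$ is this estimate multiplied by a factor in $[0,1]$.
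\end{remark}

\subsection{Unbiasedness at the true boundary}

\begin{theorem}[Unbiasedness and uniqueness]\label{thm:unbiased}
For every $v\in\R$ we have $\E_v[Zw_b(T)]=v$, and $w_b$ is the only continuous function with this property. If $V$ has a finite mean $\mu$, then $\frac1n\sum_{i=1}^nZ_iw_b(T_i)$ has mean $\mu$.
\end{theorem}

\noindent\textit{Proof sketch:}
The denominator of $w_b$ cancels against the zero-drift density of $T$ in \eqref{eq:tilt}. What remains is $\sinh(bv)\cdot v/\sinh(bv)$. See Appendix~\ref{app:unbiased}. \qed

\subsection{Strong consistency of the boundary estimators}

Let $L(\lambda)=\E[e^{-\lambda T}]$ and $\Lhat(\lambda)=\frac1n\sum_{i=1}^ne^{-\lambda T_i}$. Take any deterministic positive sequence with
\begin{equation}\label{eq:rate}
\lambda_n\to\infty,\qquad \sqrt{\lambda_n}=o(\log n).
\end{equation}
The one-scale and two-scale estimators of EFHJ are
\[
\bhat=-\frac{\log\Lhat(\lambda_n)}{\sqrt{2\lambda_n}},\qquad
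\btil=\frac{\log\Lhat(\lambda_n)-\log\Lhat(4\lambda_n)}{\sqrt{2\lambda_n}}.
\]

\begin{theorem}[Boundary estimation]\label{thm:boundary}
Suppose that $C_0:=\E[\cosh(bV)]<\infty$ and that \eqref{eq:rate} holds. Then $\E[T^{-2}]<\infty$, and both $\bhat$ and $\btil$ converge to $b$ almost surely. If also $\E[V^2\cosh(bV)]<\infty$, then as $\lambda\to\infty$,
\begin{equation}\label{eq:bias}
\frac{\log L(\lambda)-\log L(4\lambda)}{\sqrt{2\lambda}}-b=O(\lambda^{-1}),\qquad
-\frac{\log L(\lambda)}{\sqrt{2\lambda}}-b\sim-\frac{\log(2C_0)}{\sqrt{2\lambda}}.
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch:}
Dominated convergence gives $L(\lambda)\sim2C_0e^{-b\sqrt{2\lambda}}$. Thus $L(\lambda_n)=n^{-o(1)}$, which is far larger than the sampling error of $\Lhat(\lambda_n)$. See Appendix~\ref{app:boundary}. \qed

\section{Consistency for Heterogeneous Linear Preferences}
\label{sec:linear}

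Since all response times are positive, $\btil>0$. The regression estimator of EFHJ is
\[
\thetahat=\widehat Q_n^{-1}\,\widehat m_n(\btil),\qquad
\widehat Q_n=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top,\qquad
\widehat m_n(\beta)=\frac1n\sum_{i=1}^n\psi_iZ_iw_\beta(T_i).
\]
It may be defined arbitrarily when $\widehat Q_n$ is singular.

\begin{theorem}[Main theorem]\label{thm:main}
In the linear model, suppose that $\E\|\psi\|^2<\infty$, that $Q=\E[\psi\psi^\top]$ is positive definite, and that $\E[\cosh(b\psi^\top\theta)]<\infty$. For every sequence satisfying \eqref{eq:rate}, almost surely
\[
\btil\to b,\qquad \thetahat\to\theta^\star,\qquad
\phi(x)^\top\thetahat\to\phi(x)^\top\theta^\star\ \text{ for every alternative }x.
\]
\end{theorem}

\noindent\textit{Proof sketch:}
Theorem~\ref{thm:unbiased} and the strong law give $\widehat m_n(b)\to Q\theta^\star$. For $\beta\le2b$, Lemma~\ref{lem:weight} bounds the summands of $\widehat m_n(\beta)$ by the integrable variables $2b\|\psi_i\|/T_i$. We may therefore replace $b$ by $\btil$. See Appendix~\ref{app:main}. \qed

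\begin{remark}[Comparison with the original statements]
Bounded $\psi$ and $\theta$ satisfy both moment conditions, so Theorem~\ref{thm:main} contains Theorem~5 of EFHJ. It also contains their extension to unbounded variables (Proposition~5). Taking $d=1$, $\psi=1$ and $\theta=V$ gives $\frac1n\sum_iZ_iw_{\btil}(T_i)\to\mu$, which is their Theorem~4. Theorem~\ref{thm:unbiased} is their Theorem~1. Theorem~\ref{thm:boundary} contains their Theorems~2 and~3, since $\log(2C_0)\ge\log2>0$.
\end{remark}

\section{Conclusion}

The unbiased response-time estimate of the drift never exceeds the maximum likelihood estimate in absolute value. With this inequality, consistency for the average preference reduces to the strong law and dominated convergence.

\paragraph{Limitations.}
Lemma~\ref{lem:weight} does not give the exponential decay of $w_\beta(t)$ for large $t$ that EFHJ obtain; the consistency theorems do not need it. We do not revisit their extensions to non-decision times or heterogeneous boundaries.

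\appendix
\section{Omitted Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:weight}}
\label{app:weight}

Both series in \eqref{eq:w} converge locally uniformly together with their derivatives, so $N$ and $D$ are smooth. Multiplying $D_\beta$ and $N_\beta$ by $\sqrt{2/(\pi t^3)}$ gives, respectively,
\[
f_\beta(t)=2\sum_{k\ge0}(-1)^k\ell_{c_k}(t),\qquad
q_\beta(t)=2\sum_{k\ge0}\Bigl(\frac{c_k}{t}-\frac1{c_k}\Bigr)\ell_{c_k}(t).
\]

\paragraph{Step 1: The two transforms.}
Differentiating \eqref{eq:levy} in $c$ gives $\cL[(c/t-1/c)\ell_c]=se^{-cs}$. The majorant $(c/t+1/c)\ell_c$ therefore has transform $(s+2/c)e^{-cs}$, which is summable over $c=c_k$. So both series may be integrated termwise, and summing geometric series gives
\begin{equation}\label{eq:transforms}
\cL[f_\beta](s)=\frac1{\cosh(\beta s)},\qquad
\cL[q_\beta](s)=\frac{s}{\sinh(\beta s)},
\end{equation}
with absolute convergence. By \eqref{eq:ruin}, $f_\beta$ is the density of $T$ at drift $0$ and boundary $\beta$. In particular, $f_\beta\ge0$.

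\paragraph{Step 2: The inequality.}
Since $N_\beta(t)=N_1(t/\beta^2)$ and $D_\beta(t)=\beta D_1(t/\beta^2)$, it suffices to treat $\beta=1$. Write $f=f_1$ and $q=q_1$. From \eqref{eq:transforms} and $\cL[tq]=-s^{-1}\frac{d}{ds}\cL[q]$ we obtain
\begin{align*}
\cL[tq](s)&=\frac{\cosh s-s^{-1}\sinh s}{\sinh^2s}
=2\int_0^1\frac{\sinh(xs)}{\sinh s}\cdot\frac{\sinh((1-x)s)}{\sinh s}\,dx,\\[4pt]
\cL[f-tq](s)&=\frac{s^{-1}\sinh s\cosh s-1}{\cosh s\,\sinh^2s}
=\frac{2}{\cosh s}\int_0^1\Bigl(\frac{\sinh(xs)}{\sinh s}\Bigr)^2dx.
\end{align*}
Both integrals are evaluated using $2\sinh y\sinh z=\cosh(y+z)-\cosh(y-z)$. By \eqref{eq:ruin} and uniqueness of transforms, we have, as measures,
\begin{equation}\label{eq:renewal}
tq=2\int_0^1\rho_x*\rho_{1-x}\,dx,\qquad
f-tq=f*\nu,\quad\text{where }\ \nu:=2\int_0^1\rho_x*\rho_x\,dx.
\end{equation}
The right-hand sides are positive measures, and $f$ and $q$ are continuous. Hence
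\begin{equation}\label{eq:key}
0\le tq(t)\le f(t)\qquad\text{for all }t>0.
\end{equation}

\paragraph{Step 3: The denominator does not vanish.}
For $t\le1$, every term of the series for $q$ is nonnegative and those with $k\ge1$ are positive. So $f>0$ on $(0,1]$ by \eqref{eq:key}. For $t>1$, \eqref{eq:renewal} gives
\[
f(t)\ge\int_{(0,1]}f(t-u)\,\nu(du),
\]
first almost everywhere, and then everywhere because both sides are continuous. Moreover $\nu((0,1])>0$, since $\rho_x((0,\frac12])\to1$ as $x\uparrow1$. At a first zero of $f$ the right-hand side would be positive, so $f$ has no zero. Thus $w_1=q/f$ is smooth, and dividing \eqref{eq:key} by $tf(t)$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:unbiased}}
\label{app:unbiased}

At drift $0$, $T$ has density $f_b$, and $w_bf_b=q_b\ge0$. For $v\ne0$, \eqref{eq:transforms} therefore gives
\[
\E_0\bigl[w_b(T)e^{-v^2T/2}\bigr]=\cL[q_b](|v|)=\frac{v}{\sinh(bv)}.
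\]
Letting $v\to0$ gives $\E_0[w_b(T)]=1/b$ by monotone convergence. Now \eqref{eq:tilt} yields, for every $v$,
\[
\E_v|Zw_b(T)|=v\coth(bv)\le|v|+1/b,\qquad \E_v[Zw_b(T)]=v,
\]
where $v\coth(bv)$ is read as $1/b$ at $v=0$. If $\E|V|<\infty$, the first relation allows us to average the second over $V$, which gives the mean $\mu$.

Suppose that $g$ is continuous and $\E_v[Zg(T)]=v$ for all $v$. By \eqref{eq:tilt}, $\cL[gf_b]$ converges absolutely and equals $\cL[q_b]$. Hence $gf_b=q_b$, and $g=w_b$ because $f_b>0$. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}}
\label{app:boundary}

\paragraph{Step 1: The population transform.}
For $s>0$, put $Y=\sqrt{s^2+V^2}$. By \eqref{eq:tilt} and \eqref{eq:ruin}, $L(s^2/2)=\E[\cosh(bV)/\cosh(bY)]$. Thus
\begin{equation}\label{eq:A}
A(s):=e^{bs}L(s^2/2)=2\,\E\Bigl[\cosh(bV)\,\frac{e^{-b(Y-s)}}{1+e^{-2bY}}\Bigr].
\end{equation}
Since $0\le Y-s\le V^2/(2s)$, the fraction lies in $[0,1]$ and tends to $1$ as $s\to\infty$. By dominated convergence,
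\begin{equation}\label{eq:A-limit}
A(s)\le2C_0,\qquad A(s)\to2C_0 .
\end{equation}
In particular, $\E[T^{-2}]=\int_0^\infty\lambda L(\lambda)\,d\lambda\le2C_0\int_0^\infty\lambda e^{-b\sqrt{2\lambda}}\,d\lambda<\infty$.

\paragraph{Step 2: The empirical transform.}
An average of $n$ i.i.d.\ variables in $[0,1]$ deviates from its mean by $\varepsilon$ or more with probability at most $2e^{-2n\varepsilon^2}$ \citep{hoeffding}. By \eqref{eq:rate} and \eqref{eq:A-limit}, $L(\lambda_n)=n^{-o(1)}$. Hence
\[
\Prob\Bigl(|\Lhat(\lambda_n)-L(\lambda_n)|\ge\tfrac12L(\lambda_n)\Bigr)
\le2e^{-nL(\lambda_n)^2/2}=2\exp\bigl(-n^{1-o(1)}\bigr),
\]
which is summable. The Borel--Cantelli lemma and \eqref{eq:A-limit} now give
\[
\log\Lhat(\lambda_n)=-b\sqrt{2\lambda_n}+O(1)\qquad\text{almost surely}.
\]
The sequence $4\lambda_n$ also satisfies \eqref{eq:rate}, so $\log\Lhat(4\lambda_n)=-2b\sqrt{2\lambda_n}+O(1)$ almost surely. Therefore $\bhat\to b$ and $\btil\to b$ almost surely.

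\paragraph{Step 3: The population bias.}
This step is not needed for Theorem~\ref{thm:main}. Since $e^{-y}/(1+z)\ge1-y-z$ for $y,z\ge0$, the fraction in \eqref{eq:A} is at least $1-bV^2/(2s)-e^{-2bs}$. If $\E[V^2\cosh(bV)]<\infty$, it follows that $\log A(s)=\log(2C_0)+O(1/s)$. With $s=\sqrt{2\lambda}$, the two left-hand sides in \eqref{eq:bias} equal
\[
\frac{\log A(s)-\log A(2s)}{s}=O(s^{-2})
\qquad\text{and}\qquad
-\frac{\log A(s)}{s}\sim-\frac{\log(2C_0)}{s},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Theorem~\ref{thm:boundary}, applied to $V=\psi^\top\theta$, gives $\btil\to b$ almost surely and $\E[T^{-2}]<\infty$. By the Cauchy--Schwarz inequality, $\E[\|\psi\|/T]<\infty$.

\paragraph{Step 1: The true boundary.}
By Lemma~\ref{lem:weight}, $\psi Zw_b(T)$ is integrable. Theorem~\ref{thm:unbiased} and exogeneity give
\[
\E[\psi Zw_b(T)]=\E[\psi\psi^\top\theta]=Q\theta^\star .
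\]
By the strong law, $\widehat m_n(b)\to Q\theta^\star$ and $\widehat Q_n\to Q$ almost surely.

\paragraph{Step 2: The estimated boundary.}
For $0<\delta<b$, let $r_\delta(t)=\sup_{|\beta-b|\le\delta}|w_\beta(t)-w_b(t)|$. By Lemma~\ref{lem:weight}, $r_\delta(t)\le2b/t$, and $r_\delta(t)\to0$ as $\delta\downarrow0$ for each $t$. For fixed $\delta$, almost surely $|\btil-b|\le\delta$ for all large $n$. The strong law then gives, almost surely,
\[
\limsup_{n\to\infty}\bigl\|\widehat m_n(\btil)-\widehat m_n(b)\bigr\|
\le\lim_{n\to\infty}\frac1n\sum_{i=1}^n\|\psi_i\|\,r_\delta(T_i)
=\E\bigl[\|\psi\|\,r_\delta(T)\bigr].
\]
Let $\delta\downarrow0$ along a sequence. The right-hand side tends to $0$ by dominated convergence, with dominating variable $2b\|\psi\|/T$. Hence $\widehat m_n(\btil)\to Q\theta^\star$ almost surely.

Since $Q$ is positive definite, $\widehat Q_n$ is eventually invertible and $\thetahat\to Q^{-1}Q\theta^\star=\theta^\star$ almost surely. Taking the inner product with $\phi(x)$ gives the last assertion. \qed

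\end{document}
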